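# The Price of Adversarial Server-Side Points in Differentially Private Clustering of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott, Lampert and Saulpic (2025) cluster private data with the help of a server dataset in which samples from the true mixture are mixed with out-of-distribution points. We show that, in the worst case, the additional points can raise the required amount of private data from logarithmic to polynomial in the dimension.

Consider a mixture in $\mathbb R^d$ with a fixed number of Gaussian components, weights bounded below, covariances at most $I$, and separation $\Delta$ above a large constant. The server holds $s$ samples per component and $b\le10s$ further points, chosen with knowledge of the mixture and of these samples. Let $\eta=\min(1,b/s)$. If $d/\Delta^4\ll s\ll\eta d/\Delta^2$ and $\eta^2d/\Delta^4\gg1$, then $(\varepsilon,\delta)$-private clustering with $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt d$ takes $\tilde\Theta(\eta^2d/(\varepsilon\Delta^4))$ client samples. Without the added points, $O(\log d/\varepsilon)$ suffice.

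The lower bound holds for arbitrary classifiers and any number of communication rounds. The matching algorithm is purely private, but centralized and inefficient.

## 1 Introduction

Public data can reduce the cost of differential privacy (DP), but it rarely comes from the right distribution alone. The FedDP-KMeans algorithm of Scott et al. (2025) is designed for this situation. Its analysis asks that the server dataset contain one sample from each component of a Gaussian mixture, and it makes no distributional assumption on the other server points. It recovers the true clusters from a number of client samples that is polynomial in the dimension $d$.

A natural way to improve this guarantee is to give the server more genuine samples. At separation $\Delta$, about $d/\Delta^4$ clean samples suffice to cluster two Gaussians (Ndaoud, 2022). This is far fewer than the $d/\Delta^2$ needed to locate their means to within $\Delta$. One might hope that once the server has $d/\Delta^4$ genuine samples, the clients only need to vote on which of its points to trust.

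We show that this fails, even when almost all server points are genuine. Suppose the server has $m$ points: $s$ genuine samples per component and $b\le10s$ adversarial ones. Put $\eta=\min(1,b/s)$. For a fixed number of components, $\Delta$ above a large constant, $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt d$, we obtain three regimes.

| Genuine server samples | Optimal number of client samples |
|---|---|
| $s\ll d/\Delta^4$ | $\tilde\Theta\big(d/(\varepsilon\Delta^2)\big)$ |
| $d/\Delta^4\ll s\ll\eta d/\Delta^2$ | $\tilde\Theta\big(\eta^2d/(\varepsilon\Delta^4)\big)$, provided $\eta^2d/\Delta^4\gg1$ |
| $s\gg\max(d/\Delta^4,\ \eta d/\Delta^2)$ | $O(\log(md)/\varepsilon)$ |

Here $\ll$, $\gg$ and $\tilde\Theta$ hide powers of $\log d$. The middle row is our main result, and it is empty for clean server data. For example, let $\Delta=d^{0.1}$ and $s=d^{0.7}$. With clean data, $O(\log d/\varepsilon)$ client samples suffice. Adding $d^{0.65}$ points, a vanishing fraction of the dataset, raises the requirement to $\tilde\Theta(\sqrt d/\varepsilon)$.

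Our contributions are the following.

- We construct server data whose genuine samples have exactly the right distribution, but which hides the direction separating two clusters.
- We derive the lower bound of the middle row for all private algorithms that output a classifier. It therefore limits every improvement of FedDP-KMeans that tolerates arbitrary additional server points.
- We give matching upper bounds for unknown means, weights and covariances. For $4s\le b\le10s$, the bounds in the middle regime agree up to a constant factor and an additive $O(\log d/\varepsilon)$.

## 2 Background

**Gaussian mixtures.** Fix $k\ge2$ and $w\in(0,1/k]$. The letters $c$ and $C$ denote small and large positive constants that depend only on $k$ and $w$, and we assume $d\ge C$. A mixture has components $\mathcal N(\mu_i,\Sigma_i)$ with $\Sigma_i\preceq I$, weights at least $w$, and $\|\mu_i-\mu_j\|\ge\Delta\ge1$ for $i\ne j$. (Scott et al. use $\Delta$ for the data radius, which we do not restrict.)

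**Server and client data.** For each $i$, a set $S_i$ of $s\ge1$ *genuine* samples is drawn from component $i$, all independently. A possibly randomized rule sees the mixture and $S_1,\dots,S_k$, and produces $b$ *added* points. The server receives the unlabeled multiset $Q$ of all $m=ks+b$ points. A mixture together with such a rule is an *instance*. The client data $P$ consists of $n$ independent samples from the mixture, independent of $Q$. Algorithms know the numerical parameters.

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(P,Q)\in E]\le e^\varepsilon\Pr[\mathcal A(P',Q)\in E]+\delta$$
for all $Q$, all events $E$, and all $P,P'$ that differ in one point. We assume $0<\varepsilon\le1$. Privacy under addition or removal of a point implies this notion with parameters $(2\varepsilon,(1+e^\varepsilon)\delta)$. A private federated protocol is such an algorithm, however many rounds it uses.

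## 3 Method

### 3.1 The hard server data

**Sketch.** Two components have means $\pm\mu$. After a change of sign, their genuine samples come from $\mathcal N(\mu,I)$. When $s\ll d/\Delta^2$, these samples are also consistent with many decoy means that are nearly orthogonal to $\mu$.

We add points until the whole collection looks like a clean sample around a decoy. The $j$-th point has inner product about $\xi_j\Delta^2$ with the true mean, and genuine points have $\xi_j=1$. The vector $\xi$ is independent of the server data, so it can be learned only from the clients.

The construction takes an even number $M\in[2s,2s+b]$ and a Lipschitz function $\psi:\mathbb R\to\mathbb R$, which we call the *profile*. Let $\tau=\Delta/\sqrt d$ and $K=I_M+\tau^2\mathbf 1\mathbf 1^T$.

> **Construction 1.**
>
> **Step 1 (decoy).** Draw $X\in\mathbb R^{d\times M}$ with independent $\mathcal N(0,K)$ rows. Call its columns $x_1,\dots,x_M$.
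>
> **Step 2 (true mean).** Draw independent standard Gaussian vectors $g\in\mathbb R^M$ and $g'\in\mathbb R^d$. Set $\xi_j=\psi(g_j)$ and
> $$\mu=\tau^2XK^{-1}\xi+\sigma(\xi)g',\qquad \sigma(\xi)=\tau\sqrt{\max\big(\tfrac12,\,1-\tau^2\xi^TK^{-1}\xi\big)}.$$
>
> **Step 3 (output).** The mixture has equal weights, identity covariances, and means $\mu$, $-\mu$ and $(10i\Delta,0,\dots,0)$ for $3\le i\le k$. The server receives $x_j$ for $j\le M/2$ and $-x_j$ for $j>M/2$. It also receives $s$ samples from each remaining component and $2s+b-M$ copies of the origin.

The profile must equal $1$ often enough to supply the genuine samples. It must also make $\xi$ and $-\xi$ hard to distinguish through Gaussian noise. For $b\ge4s$ an odd profile does both. For smaller $b$, we balance the many ones with a few large values that cancel the first $O(\log d)$ odd moments.

### 3.2 The matching algorithm

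**Step 1.** Using only $Q$, the server builds a list of directions that includes a separating direction for every pair of components. Averages of about $d/\Delta^4$ genuine points yield such directions, so enumerating subsets of this size works. When $\eta$ is small, the server instead clusters $Q$ and enumerates corrections for the added points. A correction can be described by about $\eta^2d/\Delta^4$ points.

**Step 2.** The exponential mechanism uses $P$ to select $k$ centers in the span of a few listed directions.

## 4 Theoretical analysis

**Definition 1 (Accuracy).** A classifier $h:\mathbb R^d\to[k]$ is *$\beta$-accurate* if, after a permutation of its labels, it assigns label $i$ to a fresh sample from component $i$ with probability at least $1-\beta$, for every $i$. Let $n^*$ be the least $n$ for which some $(\varepsilon,\delta)$-DP algorithm outputs a $0.01$-accurate classifier with probability at least $0.9$ on every instance.

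We say that $h$ achieves *exact recovery* if it partitions $P$ according to the components that generated its points.

**Theorem 2 (Lower bound).** Let $\delta\le\varepsilon/\sqrt d$ and $\eta=\min(1,b/s)$.

- **(a)** If $b\ge4s$, $s\le cd/\Delta^2$ and $d/\Delta^4\ge C$, then $n^*\ge\dfrac{cd}{\varepsilon\Delta^4}$.
- **(b)** If $s\le\dfrac{c\eta d}{\Delta^2\log^8d}$ and $\dfrac{\eta^2d}{\Delta^4}\ge C\log^9d$, then $n^*\ge\dfrac{c\eta^2d}{\varepsilon\Delta^4\log^9d}$.
- **(c)** If $s\le cd/\Delta^4$, then $n^*\ge\dfrac{cd}{\varepsilon\Delta^2}$ for every $b\ge0$.

The same bounds on $n$ apply to every $(\varepsilon,\delta)$-DP algorithm that, from $n\ge C$ samples, achieves exact recovery with probability at least $0.99$ on every instance.

**Theorem 3 (Upper bound).** There is a constant $C_1=C_1(k,w)$ with the following property. Let $0<\beta\le0.01$, $\ell=\log(1/\beta)$, $\Delta^2\ge C_1\ell$ and $u=\lceil C_1\ell d/\Delta^4\rceil$. Let $H$ be any one of the following.

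- **(a)** $H=u\log(em/s)$, if $s\ge u$.
- **(b)** $H=\eta^2u\log m$, if $s\ge u$.
- **(c)** $H=\ell d/\Delta^2$.
- **(d)** $H=0$, if $s\ge\max(u,\,C_1\eta d/\Delta^2)$ and $b\le10s$.

If $n\ge C(H+\log(md))/\varepsilon$, an $(\varepsilon,0)$-DP algorithm outputs $k$ centers whose nearest-center classifier is $\beta$-accurate with probability at least $0.995$. For $\beta=1/(1000n)$, it achieves exact recovery with probability at least $0.99$.

The proofs are in Appendices B and C. Together, the two theorems give the table in Section 1, and their parts (a) give a bound without logarithmic losses.

**Corollary 4.** Suppose that $\delta\le\varepsilon/\sqrt d$, $\Delta\ge C$, $d/\Delta^4\ge\log d$ and $4s\le b\le10s$. Then
$$n^*=\Theta\!\left(\frac{d}{\varepsilon\Delta^4}\right)\qquad\text{for all}\qquad \frac{Cd}{\Delta^4}\le s\le\frac{cd}{\Delta^2}.$$

Across this range, the number of genuine samples grows by a factor of order $\Delta^2$ while $n^*$ keeps the same order. The server data still helps: by Theorem 2(c), it saves a factor of order $\Delta^2$ compared with $s=1$.

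## 5 Related Work

Kamath et al. (2019) learn separated Gaussian mixtures privately, and Bie et al. (2022) add public samples. Our server model is a quantitative version of that of Scott et al. (2025).

Setlur et al. (2025) prove lower bounds for mean estimation and regression with shifted public data. In their settings, one of the two sources must essentially suffice on its own. Corollary 4 gives a setting where neither source suffices alone but their combination does. Our Theorem 2(c) adapts their use of Gaussian posteriors to classification. The rate $d/(\varepsilon\Delta^2)$ also parallels the bounds for large-margin halfspaces of Nguyen et al. (2020).

The closest phenomenon in robust statistics concerns mean testing. Against an adaptive adversary, even one that only adds points, testing requires about $\eta^2d/\Delta^4$ samples when $\Delta=O(1)$ (Narayanan, 2022; Canonne et al., 2023). That expression counts contaminated samples. Ours counts clean private samples, and it persists when the contaminated sample is much larger than $d/\Delta^4$. Our regular sets resemble the well-behaved subsets used in those works. Combining untrusted and trusted data is the semi-verified model of Charikar et al. (2017), and the greedy cover in Appendix C is a standard list-decoding argument.

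Lemma 6 is a fingerprinting argument (Bun et al., 2014) in the score-based form of Cai et al. (2023). We combine it with a Gaussian covariance identity to handle arbitrary classifiers. Correcting moments with Legendre polynomials follows Diakonikolas et al. (2017). Private selection from a cover built on public data follows Alon et al. (2019).

## 6 Conclusion

Adversarial additions to the server data create a regime in which private clustering costs about $\eta^2d/(\varepsilon\Delta^4)$ client samples, although the genuine server samples alone would make it almost free.

Our added points depend on the true mean and on the genuine samples. The lower bound therefore does not apply to independent noise, such as the uniform points in the experiments of Scott et al. We leave open an efficient federated algorithm with these rates, the dependence on $k$, and the location of the last threshold when $b\gg s$.

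## References

- Alon, Bassily, Moran (2019). Limits of private learning with access to public data. arXiv:1910.11519.
- Bie, Kamath, Singhal (2022). Private estimation with public data. arXiv:2208.07984.
- Bobkov, Götze, Houdré (2001). On Gaussian and Bernoulli covariance representations. *Bernoulli*.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. arXiv:1311.3158.
- Cai, Wang, Zhang (2023). Score attack: a lower bound technique for optimal differentially private learning. Preprint.
- Canonne, Hopkins, Li, Liu, Narayanan (2023). The full landscape of robust mean testing. arXiv:2307.10273.
- Charikar, Steinhardt, Valiant (2017). Learning from untrusted data. arXiv:1611.02315.
- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Kamath, Sheffet, Singhal, Ullman (2019). Differentially private algorithms for learning mixtures of separated Gaussians. arXiv:1909.03951.
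- Laurent, Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*.
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Narayanan (2022). Private high-dimensional hypothesis testing. arXiv:2203.01537.
- Ndaoud (2022). Sharp optimal recovery in the two component Gaussian mixture model. arXiv:1812.08078.
- Nguyen, Ullman, Zakynthinou (2020). Efficient private algorithms for learning large-margin halfspaces. *ALT*.
- Scott, Lampert, Saulpic (2025). Differentially private federated $k$-means clustering with server-side data. *ICML*.
- Setlur, Thaker, Ullman (2025). Lower bounds for public-private learning under distribution shift. arXiv:2507.17895.

## A Technical preliminaries

We write $\varphi$ for the standard Gaussian density and $\mathrm{TV}$ for total variation distance. We use the following standard facts.

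**(F1)** By Pinsker's inequality, $\mathrm{TV}(\mathcal N(x,I),\mathcal N(y,I))\le\|x-y\|/2$. For $v\ge0$, also $\mathrm{TV}(\mathcal N(x,(1+v)I_d),\mathcal N(x,I_d))\le v\sqrt d/2$.

**(F2)** A standard Gaussian vector in $\mathbb R^d$ has norm at most $2\sqrt d$. For $M\le d$, a standard Gaussian $d\times M$ matrix has operator norm at most $3\sqrt d$. Each statement fails with probability at most $e^{-d/2}$.

**(F3)** (Bobkov et al., 2001.) For Lipschitz $f_0,f$ and independent standard Gaussian vectors $g,\tilde g$,
$$\mathrm{Cov}(f_0(g),f(g))=\mathbb E\langle\nabla f_0(g),V_f(g)\rangle,\qquad V_f(x)=\int_0^1\mathbb E\,\nabla f\big(tx+\sqrt{1-t^2}\,\tilde g\big)\,dt.$$
In particular, $\|V_f(x)\|\le\mathrm{Lip}(f)$ and $\mathrm{Var}f(g)\le\mathrm{Lip}(f)^2$.

**(F4)** (Laurent and Massart, 2000.) If $z\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I_d$, then $\big|\|z\|^2-\mathrm{tr}\,\Sigma\big|\le2\sqrt{dt}+2t$ with probability at least $1-2e^{-t}$.

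**(F5)** (McSherry and Talwar, 2007.) Given $N$ scores of sensitivity one, the exponential mechanism is $(\varepsilon,0)$-DP. With probability at least $1-\gamma$, it selects a score within $2\log(N/\gamma)/\varepsilon$ of the maximum.

## B Part 1: The lower bound

### B.1 Fingerprinting for classifiers

All mixtures in this appendix have the form in Step 3 of Construction 1. They are $\Delta$-separated whenever $\Delta/2\le\|\mu\|\le2\Delta$. For independent $z,z'\sim\mathcal N(0,I_d)$, define the *advantage* of $h$ by
$$F_h(\mu)=\Pr[h(\mu+z)=h(\mu+z')]-\Pr[h(\mu+z)=h(-\mu+z')].$$
It lies in $[-1,1]$ and is $2$-Lipschitz in $\mu$ by (F1).

**Lemma 5.** Under either success requirement in Theorem 2, $\mathbb EF_h(\mu)\ge3/4$ on every instance with such a mixture.

*Proof.* A $0.01$-accurate classifier has advantage at least $0.96$, and $0.9\cdot0.96-0.1>3/4$.

For exact recovery, condition on $P$ containing two points $x,x'$ from the first component and one point $y$ from the second. This has probability at least $0.999$ when $n\ge C$. Each of the events $h(x)\ne h(x')$ and $h(x)=h(y)$ then has probability at most $0.0101$.

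For either event, replace its two points in the algorithm's input by independent copies. By two applications of privacy, the event now has probability at most $0.0101e^2+(1+e)\delta\le0.08$. The original points are now fresh samples, so the conditional expected advantage is at least $0.84$. Removing the conditioning loses at most $0.002$. ∎

**Lemma 6.** Fix $Q$. Let $\mu=T(g)$, where $g$ is standard Gaussian and $T$ is $\Lambda$-Lipschitz. Let $h$ be the output of an $(\varepsilon,\delta)$-DP algorithm on $n$ samples from the resulting mixture, with $\delta\le\varepsilon/\sqrt d$. Then
$$\mathbb EF_h(\mu)\le2\,\mathrm{TV}(\mu+z,-\mu+z)+k\Lambda+6\Lambda^2\varepsilon n,$$
where the two laws include the randomness of $\mu$.

*Proof.* First consider a fixed classifier $h$. For each label $j$, put
$$D_j(g)=\Pr_z[h(T(g)+z)=j]-\Pr_z[h(-T(g)+z)=j].$$
Then $F_h(T(g))\le\sum_j|D_j(g)|$. Each $D_j$ is $\Lambda$-Lipschitz by (F1), so (F3) gives $\mathbb E|D_j|\le|\mathbb ED_j|+\Lambda$. Hence, for an independent copy $\mu'$ of $\mu$,
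$$\mathbb EF_h(\mu')\le2\,\mathrm{TV}(\mu+z,-\mu+z)+k\Lambda.\tag{1}$$

Next, condition on the component labels of $P$. Write the points from the first two components as $p_i=y_i\mu+z_i$, with $y_i=\pm1$. Temporarily fix the other points and the algorithm's coins, so that $h=h_p$ is a function of $p=(p_i)$.

The likelihood $\mathcal L_p(g)=\prod_i\varphi(p_i-y_iT(g))$ is Lipschitz in $g$. Its gradient is $\mathcal L_p(g)\sum_iy_iT'(g)^Tz_i$ almost everywhere, where $T'$ is the Jacobian. By (F3),
$$\mathbb EF_h(\mu)-\mathbb EF_h(\mu')=\int\mathrm{Cov}\big(\mathcal L_p(g),F_{h_p}(T(g))\big)\,dp=\sum_i\mathbb E\langle y_iz_i,W(g,h)\rangle.\tag{2}$$
Here $W(g,h)=T'(g)V_{F_h\circ T}(g)$ has norm at most $2\Lambda^2$, which also justifies exchanging the integrals. Now average over the other points and the coins.

Fix $i$, and let $h'$ be the output after $p_i$ is replaced by an independent sample from its component. Put
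$$U=\langle y_iz_i,W(g,h)\rangle,\qquad U'=\langle y_iz_i,W(g,h')\rangle.$$
Given $g$ and both datasets, these variables are bounded by $2\Lambda^2\|z_i\|$. Integrating the privacy inequality over their level sets and then averaging gives, for the positive and negative parts,
$$\mathbb EU_+\le e^\varepsilon\mathbb EU'_++2\Lambda^2\delta\sqrt d,\qquad \mathbb EU_-\ge e^{-\varepsilon}\mathbb EU'_--2\Lambda^2\delta\sqrt d.$$
Since $z_i$ is independent of $(g,h')$, we have $\mathbb EU'_+=\mathbb EU'_-\le2\Lambda^2/\sqrt{2\pi}$. Also $e^\varepsilon-e^{-\varepsilon}\le\sqrt{2\pi}\,\varepsilon$. Thus
$$\mathbb EU\le2\Lambda^2(\varepsilon+2\delta\sqrt d)\le6\Lambda^2\varepsilon.$$
Summing over $i$ in (2) and adding (1) proves the lemma. ∎

**Proof of Theorem 2(c).** Draw $\mu\sim\mathcal N(0,\tau^2I)$ and put all added points at the origin. With probability at least $0.998$, we have $\Delta/2\le\|\mu\|\le2\Delta$. Lemma 5 then gives $\mathbb EF_h(\mu)\ge0.7$.

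Given the labeled genuine samples, $\mu$ is a spherical Gaussian with standard deviation at most $\tau$. Its mean $\hat\mu$ satisfies $\mathbb E\|\hat\mu\|^2\le2sd\tau^4$. By Lemma 6 and (F1),
$$0.7\le2\sqrt{2s\Delta^4/d}+k\tau+6\tau^2\varepsilon n.$$
Since $\tau^2\le s\Delta^4/d\le c$, the first two terms sum to at most $0.1$. Hence $n\ge d/(10\varepsilon\Delta^2)$. ∎

### B.2 Analysis of Construction 1

Put $a=3\Delta^2/\sqrt d$, and let $\zeta\sim\mathcal N(0,I_M)$ be independent of everything else.

**Lemma 7.** Let $M\le d$, and let $\psi$ be $L$-Lipschitz with $L\ge1$. Suppose that:

1. With probability at least $0.998$, each half of $\xi$ contains at least $s$ ones and $\tau^2\|\xi\|^2\le1/2$.
2. $M\cdot\mathrm{TV}(a\xi_1+\zeta_1,-a\xi_1+\zeta_1)\le0.01$.
3. $aL\le1/(100k)$.

Then either success requirement in Theorem 2 implies $n\ge1/(40\varepsilon a^2L^2)$.

*Proof.* **The construction produces valid instances.** Fix a vector $\xi$ with the properties in condition 1. The rows of $(X,\mu)$ are independent centered Gaussian vectors. As $K\succeq I$, we have $\sigma(\xi)^2=\tau^2-\tau^4\xi^TK^{-1}\xi$. Within each row, therefore,
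$$\mathrm{Var}(\mu)=\tau^2,\qquad\mathrm{Cov}(x_j,\mu)=\tau^2\xi_j,\qquad\mathrm{Cov}(x_j,x_l)=\mathbf 1_{j=l}+\tau^2.$$
If $\xi_j=\xi_l=1$, it follows that $\mathrm{Cov}(x_j-\mu,\mu)=0$ and $\mathrm{Cov}(x_j-\mu,x_l-\mu)=\mathbf 1_{j=l}$. So $\mu\sim\mathcal N(0,\tau^2I)$, and given $\mu$, the columns with $\xi_j=1$ are independent samples from $\mathcal N(\mu,I)$.

Take the first $s$ such columns in each half, with the signs from Step 3, as $S_1$ and $S_2$. Drawing the other columns from their conditional law given $(\mu,S_1,S_2)$ is an admissible rule for adding points. Thus, with probability at least $0.99$, the pair $(\xi,\mu)$ specifies a valid instance. Lemma 5 gives
$$\mathbb EF_h(\mu)\ge0.7.\tag{3}$$

**Given the server data, $\mu$ is a Lipschitz image of a Gaussian.** Let $B=\tau^2XK^{-1}$. The matrix $XK^{-1/2}$ is standard Gaussian, so (F2) gives $\|B\|\le a$ except with probability $e^{-d/2}$. Fix such an $X$ and the server samples of the other components. This fixes $Q$, while $(g,g')$ remains standard Gaussian.

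Let $\Pi$ be the projection onto the ball of radius $2\sqrt d$, and replace $\mu$ by
$$\tilde\mu=T(g,g')=B\xi+\sigma(\xi)\Pi(g').$$
This changes the experiment with probability at most $e^{-d/2}$.

The function $t\mapsto\sqrt{\max(1/2,1-t^2)}$ is $1$-Lipschitz, so $\sigma$ is $\tau^2$-Lipschitz. Also $\sigma\le\tau$. Hence $T$ has Lipschitz constant at most
$$aL+2\sqrt d\,\tau^2L+\tau\le2aL.$$

**The sign is hidden.** By (F1) and (F2), each of $\pm\tilde\mu+z$ is within total variation $e^{-d/2}+a/6$ of the corresponding $\pm B\xi+z$. The latter has the same law as
$$(B/a)(\pm a\xi+\zeta)+(I-BB^T/a^2)^{1/2}z.$$
The coordinates of $a\xi+\zeta$ are independent. Data processing and conditions 2 and 3 therefore give
$$\mathrm{TV}(\tilde\mu+z,-\tilde\mu+z)\le2e^{-d/2}+a/3+0.01\le0.02.$$
Apply Lemma 6 with $\Lambda=2aL$ and restore the two exceptional events. This gives $\mathbb EF_h(\mu)\le0.1+24a^2L^2\varepsilon n$. Comparison with (3) finishes the proof. ∎

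### B.3 Choosing the profile

In parts (a) and (b) of Theorem 2, we may assume that $s$ exceeds the threshold $cd/\Delta^4$ of part (c), because otherwise (c) gives a stronger bound. Then $s$ in part (a), and $\eta s$ in part (b), is at least a large constant.

**Proof of Theorem 2(a).** Take $M=6s$ and $\psi(t)=\max(-1,\min(1,4t))$, so that $L=4$. Each $\xi_j$ equals $1$ with probability greater than $0.4$. Each half thus contains more than $1.2s$ ones in expectation. Chebyshev's inequality and $\|\xi\|^2\le6s$ give condition 1.

The distance in condition 2 is zero, because $\psi$ is odd. Condition 3 follows from $d/\Delta^4\ge C$. Lemma 7 now gives the bound. ∎

**Proof of Theorem 2(b).** Set
$$p=\eta/8,\qquad r=\lceil2\log_2d\rceil,\qquad R=14r^4/p,\qquad M=2s+2\lfloor\eta s/2\rfloor.$$

*The distribution.* Let $\mathsf P_j$ be the Legendre polynomials, and define
$$\theta(y)=-\frac{1-p}{p}\cdot\frac{\mathbf 1_{[-1,1]}(y)}{\varphi(y)}\sum_{j\le r,\ j\text{ odd}}\big(j+\tfrac12\big)\mathsf P_j(1/R)\,\mathsf P_j(y).$$
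On $[-1,1]$ we have $|\mathsf P_j|\le1$ and $|\mathsf P_j'|\le j^2$. For odd $j$, this gives $|\mathsf P_j(1/R)|\le j^2/R$. Hence $|\theta|\le7r^4/(pR)=1/2$. Since $\theta$ is odd, $\varphi(1+\theta)$ is a probability density. Let $Y$ have this density.

Let $\xi_1$ equal $1$ with probability $1-p$ and $RY$ otherwise. For every odd polynomial $q$ of degree at most $r$, its Legendre expansion gives $\int q\theta\varphi=-\frac{1-p}{p}q(1/R)$. Thus $\mathbb Eq(\xi_1/R)=0$, and all odd moments of $\xi_1$ up to order $r$ vanish.

*The Lipschitz constant.* Let $\psi$ be the nondecreasing map that sends $\mathcal N(0,1)$ to the law of $\xi_1$. It is locally Lipschitz, because the continuous part of this law has a density bounded below on compact sets. It is constant on the interval mapped to $1$.

Suppose that $\psi(x)=Ry\ne1$. Let $t\le p$ be the probability that $\xi_1$ lies beyond $Ry$ on the side away from $1$. For $v\ge0$, the Gaussian tail beyond $v$ is within constant factors of $\varphi(v)/(1+v)$. Using $|\theta|\le1/2$, we get
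$$\frac{cp\,\varphi(y)}{1+|y|}\le t\le\frac{Cp\,\varphi(y)}{1+|y|}.$$
This also holds for $0<y<1/R$, where $p/4\le t\le p$.

The Gaussian tail beyond $|x|$ equals $t$, so
$$\varphi(x)\le Ct\sqrt{\log(1/t)}\le Cp\,\varphi(y)\sqrt{\log(1/p)}.$$
The density of $\xi_1$ at $Ry$ is at least $p\varphi(y)/(2R)$. Dividing, we obtain $\psi'\le L:=CR\sqrt{\log(1/p)}$ almost everywhere.

The hypothesis implies $\eta\ge d^{-1/2}$, so $L^2\le C\eta^{-2}\log^9d$. Condition 3 follows from the assumed lower bound on $\eta^2d/\Delta^4$. In particular, $aR\le1/2$.

*Condition 2.* In terms of Hermite polynomials, the density of $a\xi_1+\zeta_1$ is $\varphi\sum_j\mathrm{He}_j\,a^j\,\mathbb E\xi_1^j/j!$. We have $\int|\mathrm{He}_j|\varphi\le\sqrt{j!}$ and $\mathbb E|\xi_1|^j\le2R^j\sqrt{j!}$. Only the odd terms with $j>r$ change when $\xi_1$ changes sign. Therefore
$$\mathrm{TV}(a\xi_1+\zeta_1,-a\xi_1+\zeta_1)\le2\sum_{j>r}(aR)^j\le2/d^2.$$
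Since $M\le3s\le d$, condition 2 holds.

*Condition 1.* In each half of $\xi$, the number of entries different from $1$ is binomial with mean at most $3\eta s/16$. By Chebyshev's inequality, both numbers are at most $\lfloor\eta s/2\rfloor$ with probability at least $0.999$. Moreover,
$$\tau^2\,\mathbb E\|\xi\|^2\le3s\tau^2(1+pR^2)\le\frac{Cs\Delta^2\log^8d}{\eta d}\le\frac1{2000}.$$
Markov's inequality completes condition 1. Lemma 7 now gives the bound. ∎

## C Part 2: The upper bound

Unnumbered constants in this appendix do not depend on $C_1$, which is chosen last. Put
$$\rho=\sqrt{2\log(2k/(\beta w))}\le C\sqrt\ell,\qquad D_{ij}=\|\mu_i-\mu_j\|,\qquad e_{ij}=(\mu_i-\mu_j)/D_{ij}.$$
A list $\mathcal V$ of unit vectors is *separating* if, for all $i\ne j$, some $v\in\mathcal V$ satisfies $\langle v,\mu_i-\mu_j\rangle\ge10\rho$.

### C.1 Selecting centers from a list

**Lemma 8.** Let $\mathcal V$ be computed without using $P$, and let $n\ge C\log(md|\mathcal V|)/\varepsilon$. There is an $(\varepsilon,0)$-DP algorithm that, outside an event of probability $0.003$, returns $\beta$-accurate centers whenever $\mathcal V$ is separating.

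*Proof.* Consider every subspace $W$ spanned by at most $k^2$ listed vectors. Within $W$, take a $1$-net of the ball of radius $C\sqrt d$ around the projection of each server point. A *candidate* is a $k$-tuple $(\nu_1,\dots,\nu_k)$ of distinct net points from one such subspace. The logarithm of the number of candidates is at most $C\log(md|\mathcal V|)$.

Let $\mathrm{mar}_i(x)$ be the smallest signed distance from $x$ to a bisector between $\nu_i$ and another center, counted as positive on the side of $\nu_i$. Call $\{\mathrm{mar}_i\ge2\rho\}$ the $i$-th *core*. For a sample $x$ from component $l$,
$$\Pr\big[|\mathrm{mar}_i(x)-\mathrm{mar}_i(\mu_l)|\ge\rho\big]\le2ke^{-\rho^2/2}=\beta w.\tag{4}$$
Score each candidate by the smallest number of client points in any of its cores. This score has sensitivity one, and we apply (F5).

With probability at least $0.999$, each mean is within $C\sqrt d$ of a server point. If $\mathcal V$ is separating, the projected means are at least $10\rho$ apart in some $W$. Some candidate then has each center within distance $1$ of its projected mean, so $\mathrm{mar}_i(\mu_i)\ge5\rho-2\ge3\rho$. By (4), all its cores have mixture probability at least $0.99w$.

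By Hoeffding's inequality, with probability at least $0.999$ the empirical frequencies of all cores are within $w/10$ of their probabilities. With probability at least $0.999$, the selection loses at most $wn/10$ in score. Thus every selected core has probability at least $w/2$.

For each $i$, some component $l(i)$ therefore gives the $i$-th core probability at least $w/2>\beta w$. By (4), $\mathrm{mar}_i(\mu_{l(i)})>\rho$. By (4) again, a sample from component $l(i)$ is assigned to $\nu_i$ with probability at least $1-\beta$. This cannot hold for one component and two centers, so $i\mapsto l(i)$ is a permutation. ∎

It remains to construct, with probability at least $0.998$, a separating list with $\log|\mathcal V|\le C(H+\log m)$.

**Case (c).** Put $t=10\rho/\Delta\le1/2$. With probability at least $ce^{-9t^2d}$, a standard Gaussian vector has coordinate at least $3t\sqrt d$ along $e_{ij}$ and orthogonal part of norm at most $2\sqrt d$. Its direction then has inner product at least $t$ with $e_{ij}$. Hence $\lceil Ce^{9t^2d}\rceil$ random directions suffice.

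For the other cases, call $y$ a *proxy for $(i,j)$* if
$$\langle y-\mu_i,e_{ij}\rangle\ge-\Delta/4\qquad\text{and}\qquad\|y-\mu_i\|\le\Delta+C\sqrt{d/u}.$$
If $y$ and $y'$ are proxies for $(i,j)$ and $(j,i)$, then
$$\frac{\langle y-y',\mu_i-\mu_j\rangle}{\|y-y'\|}\ge\frac{D_{ij}^2/2}{3D_{ij}+C\sqrt{d/u}}\ge c\sqrt{C_1\ell}\ge10\rho.$$
It is therefore enough to list points that include a proxy for every ordered pair, and to take their normalized differences.

**Case (a).** List the averages of $\lceil C(em/s)^u\rceil$ independent, uniformly random $u$-subsets of $Q$. Each subset lies in $S_i$ with probability $\binom su/\binom mu\ge(s/(em))^u$. With probability at least $0.999$, every $S_i$ contains one of them.

The average of the first such subset has law $\mathcal N(\mu_i,\Sigma_i/u)$. By Markov's inequality, these $k$ averages supply all proxies with probability at least $0.999$.

If $u\le s<24k$, case (a) has $H\le C\log m$, which implies (b) and (d). If $b>s/4$, it implies (b). From now on we assume $s\ge\max(u,24k)$.

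### C.2 Regular subsets of the server data

Let $Z$ be the matrix with columns $q-\mu_i$ for $q\in S_i$, $i\in[k]$. Let $\Theta$ be the diagonal matrix of the corresponding values $\mathrm{tr}\,\Sigma_i$. For $\kappa=C(\sqrt{sd}+s)$, with probability at least $0.999$,
$$\|Z^TZ-\Theta\|\le\kappa\qquad\text{and}\qquad\|Z^Te_{ij}\|^2\le Cs\quad\text{for all }i\ne j.\tag{5}$$
Indeed, for a unit vector $\alpha$, the vector $Z\alpha$ is Gaussian with covariance at most $I$ and trace $\alpha^T\Theta\alpha$. The first bound follows from (F4) and a $1/4$-net of size $9^{ks}$. The second is Markov's inequality.

Assume (5) from now on. The rest of the argument is deterministic, so it holds however the added points were chosen. Since $s\ge u$ and $\Delta^2\ge C_1$,
$$\kappa\le Cs\Delta^2/\sqrt{C_1}.\tag{6}$$

Write $\bar q_B$ for the average of a subset $B$ of $Q$, and $Q\alpha=\sum_q\alpha_qq$. Call an $s$-subset $A$ *regular* if there is a $\lambda\in[0,d]$ such that
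$$\big|\|Q\alpha\|^2-\lambda\|\alpha\|^2\big|\le\kappa\|\alpha\|^2$$
for every $\alpha$ that is supported on $A$ and sums to zero. The server can check this property, and each $S_i$ has it by (5).

For a regular $A$ and nonempty $B\subseteq B'\subseteq A$, regularity gives
$$\|\bar q_B-\bar q_{B'}\|\le C\sqrt{(d+s)/|B|}.\tag{7}$$
For nonempty $B\subseteq S_i$, (5) gives
$$\|\bar q_B-\mu_i\|\le C\sqrt{(d+s)/|B|}.\tag{8}$$

**Case (d) with $s/4<b\le10s$.** Repeatedly choose a regular set that has at least $s/2$ points outside the previously chosen sets. This stops after at most $2m/s\le C$ steps. Each $S_i$ is then more than half covered, so it shares at least $cs$ points with some chosen set $A$. By (7) and (8),
$$\|\bar q_A-\mu_i\|\le C\sqrt{1+d/s}\le\Delta/4.$$
The averages of the chosen sets therefore include all proxies.

For the remaining cases, we show that a regular set cannot substantially mix two components.

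**Lemma 9.** Let $A$ be regular and $t_l=|A\cap S_l|$. If $i\ne j$ and $t_i\ge t_j\ge2$, then $t_j\le C\kappa/D_{ij}^2$.

*Proof.* Let $t=\lfloor t_j/2\rfloor$. Choose disjoint $t$-sets $B_1,B_2\subseteq A\cap S_i$ and $B_3,B_4\subseteq A\cap S_j$. Put
$$\alpha=(\mathbf 1_{B_1}-\mathbf 1_{B_3})/t,\qquad\alpha'=(\mathbf 1_{B_2}-\mathbf 1_{B_4})/t.$$
These vectors sum to zero, have disjoint supports, and have squared norm $2/t$. Regularity and polarization give $|\langle Q\alpha,Q\alpha'\rangle|\le2\kappa/t$. By (5), also $|\langle Z\alpha,Z\alpha'\rangle|\le2\kappa/t$.

Now $Q\alpha=D_{ij}e_{ij}+Z\alpha$, and likewise for $\alpha'$. Expanding the inner product and using the second bound in (5) gives
$$D_{ij}^2\le4\kappa/t+CD_{ij}\sqrt{s/t}.$$
Since $s\le\kappa$ and $t_j\le3t$, the claim follows. ∎

### C.3 Correcting for a small fraction of added points

Let $b\le s/4$. The server chooses any $k$ disjoint regular sets, which exist because $S_1,\dots,S_k$ qualify.

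Let $A$ be one of them, and let $i$ maximize $t_i=|A\cap S_i|$. Lemma 9 and (6) give
$$\sum_{l\ne i}t_l\le k+Cs/\sqrt{C_1}<s/12.$$
Thus $t_i>2s/3$. In particular, the $k$ chosen sets correspond to $k$ different components. It suffices to obtain from $A$ a proxy for each pair $(i,j)$.

Delete from $A$ every genuine point that is the only one from its component, and call the result $A^\circ$. The server enumerates all possible deletions of at most $k$ points, of which there are at most $(m+1)^k$. Write $A^\circ=\Gamma\cup J$, where $\Gamma$ holds the genuine points and $J$ the added ones. Then $|\Gamma|>2s/3$ and $|J|\le\eta s$.

Lemma 9 applies to every component $l\ne i$ that appears in $\Gamma$, and gives $t_lD_{il}\le C\kappa/\Delta$. Together with (5) and (6), this shows
$$|\langle\bar q_\Gamma-\mu_i,e_{ij}\rangle|\le\frac{C\kappa}{s\Delta}+C\le\Delta/8.\tag{9}$$
Applying (7) and (8) with $B=A\cap S_i$ gives
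$$\|\bar q_{A^\circ}-\mu_i\|\le C\sqrt{1+d/s}\le\Delta+C\sqrt{d/u}.\tag{10}$$
If $J$ is empty, $\bar q_{A^\circ}$ is already a proxy. Otherwise,
$$\bar q_\Gamma=\bar q_{A^\circ}+\frac{|J|}{|\Gamma|}\,(\bar q_{A^\circ}-\bar q_J).\tag{11}$$

**Case (d) with $b\le s/4$.** By (7), (11) and $s\ge C_1\eta d/\Delta^2$,
$$\|\bar q_\Gamma-\bar q_{A^\circ}\|\le C\sqrt{\eta(1+d/s)}\le\Delta/8.$$
So $\bar q_{A^\circ}$ is a proxy by (9) and (10). The list has at most $k(m+1)^k$ points.

**Case (b).** We may assume $s<C_1\eta d/\Delta^2\le d$, since otherwise (d) applies. Let $J'$ consist of the $\min(|J|,\lceil\eta^2u\rceil)$ points of $J$ that have the smallest inner product with $e_{ij}$. Set
$$y=\bar q_{A^\circ}+\frac{|J|}{|\Gamma|}\,(\bar q_{A^\circ}-\bar q_{J'}).$$
By (11) and the choice of $J'$, we have $\langle y,e_{ij}\rangle\ge\langle\bar q_\Gamma,e_{ij}\rangle$. So (9) gives the first proxy condition. By (7),
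$$\|y-\bar q_{A^\circ}\|\le C\,\frac{|J|}{s}\sqrt{\frac d{|J'|}}\le C\sqrt{d/u}.$$
The last step uses $|J|\le\eta s$ if $|J'|\ge\eta^2u$, and it uses $|J|\le s$ and $s\ge u$ if $J'=J$. With (10), this gives the second proxy condition.

The point $y$ is determined by $A^\circ$, $|J|$ and $J'$. Enumerating these gives at most $k(m+1)^{k+1+\lceil\eta^2u\rceil}$ points, as required.

**Proof of Theorem 3.** In each case we have built a separating list of the required size with probability at least $0.998$, without using $P$. If a construction cannot be carried out on a given $Q$, the algorithm outputs fixed centers. Lemma 8 then gives privacy and accuracy.

For exact recovery, fix one client point. Consider the event that the output is $\beta$-accurate but misassigns this point. If the point is replaced in the input by an independent sample, the event has probability at most $\beta$. By privacy, its original probability is at most $e\beta$. A union bound gives total failure probability at most $0.005+en\beta<0.01$ when $\beta=1/(1000n)$. ∎
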